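# Strategic Classification on Graphs: Short Proofs of Convergence and Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier aggregates features over a graph, one user's manipulation can make manipulation affordable for another. Eilat, Finkelshtein, Baskin and Rosenfeld showed that under myopic best responses each of $n$ users moves at most once, that the dynamics stop within $n$ rounds, and that linearly many rounds can be necessary. We give a simpler proof. The upper bound needs no description of the best response. The lower bound gives all users the same feature and works on any rooted forest. The two bounds match, and determine exactly how many users can move in each round.

## 1 Introduction

People who are scored by a published rule have reason to adjust what they show to it. *Strategic classification* (Hardt et al., 2016) models this as a trade between the value of a positive prediction and the cost of changing one's features. In the basic model, each user makes this trade once and alone.

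Eilat et al. (2023) asked what happens when the rule is a linear graph neural network, so that users must also react to each other. Their paper labels no statement as a theorem. We take its main result to be its description of these dynamics, which has two halves:

- **Convergence** (their Proposition 1 and Corollary 1). Every user moves at most once, and all movement ends within $n$ rounds.
- **Cascades** (their Propositions 3–4 and Corollaries 2–3). One move can set off $n$ further rounds, and $n-k$ users can move together in round $k$.

Their convergence proof places a mover's embedding on the decision boundary and then reasons about distances to that boundary. Their cascade uses features of period three. It requires six numerical checks, an induction with three cases, an argument for the last node, and a further gadget for simultaneous moves.

In this paper we simplify both halves. The convergence proof was already short. We keep its monotonicity principle and remove the geometry, after which the cost function can be nearly arbitrary. The larger saving is in the cascades, where one induction on one construction replaces all of the steps above.

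To see the construction, put users in a line, each with feature $-3/2$. Accept a user when her feature and her predecessor's have a nonnegative sum. Acceptance is worth $2$. It costs $3$ while the predecessor is at $-3/2$, and only $3/2$ once the predecessor is at $0$. The first user has no predecessor and moves to $0$, and the rest follow one at a time.

We also give short proofs of the remaining analytic results of Eilat et al. One of these raises their accuracy gap of one third to the optimal value of one half. None of our proofs relies on an earlier result about the model.

### 1.1 Related work

**Strategic classification.** The model is due to Eilat et al. (2023), as are the observation that users benefit from each other's moves and the idea of passing a move along a chain. Theirs is the only earlier proof we know of. Comparing a best response with the option of staying put is a standard device; see, for example, Levanon & Rosenfeld (2022). Hossain et al. (2025) also study interacting users, but through externalities in the utility and at Nash equilibrium.

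**Diffusion in networks.** In progressive threshold models (Kempe et al., 2003), an active node stays active, so the process ends within $n$ steps. The same counting applies here, once irreversibility has been derived from the users' incentives.

## 2 Classification setup

There are $n$ users, who form the nodes of a directed graph. User $i$ has features $x_i\in\mathbb R^\ell$ and a label $y_i\in\{\pm1\}$. We write $x_{-i}$ for the features of everyone else.

**Graph-based classifiers.** Given weights $\widetilde w_{ji}\ge0$ and parameters $\theta\in\mathbb R^\ell$, $b\in\mathbb R$, the embedding and prediction of user $i$ are

$$
\phi_i=\sum_{j=1}^n\widetilde w_{ji}x_j,\qquad h(x_i;x_{-i})=\operatorname{sign}(\theta^\top\phi_i+b), \tag{1}
$$

where $\operatorname{sign}(0)=+1$. Since the weights are nonnegative:

> **(M)** Each prediction is a nondecreasing function of the scalars $\theta^\top x_1,\dots,\theta^\top x_n$.

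The weights are *uniform* if $\phi_i$ is the mean of the features of $i$ and her in-neighbors.

**Costs.** Changing $x$ to $x'$ costs $c(x,x')$. For convergence we assume only that $c(x,x)=0$ and that $c(x,x')>0$ when $x'\ne x$. All examples use the standard cost $\|x-x'\|_2$.

## 3 Response dynamics: model and analysis

### 3.1 Strategic responses

Let $x_i^{(0)}=x_i$. In round $t\ge1$, all users simultaneously choose

$$
x_i^{(t)}\in\operatorname*{argmax}_{x'\in\mathbb R^\ell}\; h\big(x';x_{-i}^{(t-1)}\big)-c\big(x_i^{(t-1)},x'\big), \tag{2}
$$

with ties broken by any fixed rule. Eilat et al. also subtract the cost paid in earlier rounds, which does not depend on $x'$ and so leaves the maximizers unchanged. The model presupposes that maximizers exist, as they do for the usual costs (Appendix B).

User $i$ *moves* in round $t$ if $x_i^{(t)}\ne x_i^{(t-1)}$. Her prediction after that round is $\hat y_i^{(t)}=h(x_i^{(t)};x_{-i}^{(t)})$.

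Unless stated otherwise, our examples have $\ell=1$, $\theta=1$, $b=0$ and uniform weights. Let $S_i$ be the sum of the current features of $i$ and her in-neighbors. If $S_i\ge0$, she is already positive. Otherwise, becoming positive costs $|S_i|$ and gains $2$. Hence:

> **(R)** User $i$ adds $|S_i|$ to her feature if $-2<S_i<0$. She stays put if $S_i\ge0$ or $S_i<-2$.

The tie $S_i=-2$ will never occur.

### 3.2 Analysis

**Convergence.** We start with the upper bound.

**Proposition 1.** *For every graph and every $h$, a user who moves is classified positively from then on, and never moves again.*

*Proof.* Staying put is free and moving is not. So if user $i$ moves in round $t$, the move must strictly improve the prediction in (2):

$$
\hat y_i^{(t-1)}=-1,\qquad h\big(x_i^{(t)};x_{-i}^{(t-1)}\big)=+1. \tag{3}
$$

By (M), the move increases $\theta^\top x_i$. This holds for every move, so no $\theta^\top x_j$ ever decreases. By (M) again,

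$$
\hat y_i^{(u)}\ge h\big(x_i^{(t)};x_{-i}^{(t-1)}\big)=+1\qquad\text{for all }u\ge t,
$$

and (3) rules out another move. ∎

Let $m_t$ be the number of users who move in round $t$, and let $T$ be the last round with a move ($T=0$ if there is none).

**Corollary 1.** *The dynamics converge after $T\le n$ rounds. More precisely,*

$$
m_1,\dots,m_T\ge1\qquad\text{and}\qquad m_1+\dots+m_T\le n. \tag{4}
$$

*Proof.* A round with no move leaves the state unchanged, and so repeats forever. By Proposition 1 there are at most $n$ moves in total. ∎

**Hitchhiking.** Moving is not the only way to become positive.

**Proposition 2.** *A user's prediction can change from $-1$ to $+1$ although she never moves.*

*Proof.* Give a user at $1/2$ two in-neighbors at $-3/2$, and include no other edges. In round 1 her sum is $-5/2$, so she stays while both neighbors move to $0$. Her sum is then $1/2$. ∎

**Cascading behavior.** For the lower bound, take any rooted forest. Direct its edges from parent to child, and number its levels so that the roots form level 1.

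**Proposition 3.** *If all users in the forest start at $-3/2$, then the users who move in round $t$ are exactly those on level $t$.*

*Proof.* Suppose that before round $t$ the users on levels $1,\dots,t-1$ are at $0$ and the rest are at $-3/2$. This is true for $t=1$. Then

$$
S_i=\begin{cases}0&\text{if level}(i)<t,\\ -3/2&\text{if level}(i)=t,\\ -3&\text{if level}(i)>t.\end{cases}
$$

By (R), exactly the users on level $t$ move, and they move to $0$. This is the hypothesis for round $t+1$. ∎

**Corollary 2.** *An integer sequence $(m_1,\dots,m_T)$ arises from some instance with $n$ users if and only if it satisfies (4).*

*Proof.* Necessity is Corollary 1. For sufficiency, take a forest with $m_t$ users on level $t$, and leave any remaining users isolated at $0$. ∎

The cascade statements of Eilat et al. are special cases:

- A path on $n$ users takes exactly $n$ rounds.
- On a path with $n+1$ users, the root's move triggers $n$ further rounds. Were the root held in place, every other sum would stay at $-3$ and nobody would move.
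- For $1\le k<n$, the sequence of $k-1$ ones followed by $n-k$ has $n-k$ users moving in round $k$. The case $k=n$ asks for no movers and is trivial.
- Taking $k=\lfloor n/2\rfloor$ gives $\Omega(n)$ moves after $\Omega(n)$ rounds.

This completes the proof of the main result. Like the original cascades, these can be realized on graphs that are useful for prediction (Appendix A.1). A cascade of $n$ rounds is also possible at diameter two (Appendix C.3).

Our last statement concerns the accuracy lost by a learner who fully anticipates the dynamics.

**Proposition 4.** *The optimal accuracy on non-strategic data can exceed the optimal accuracy on strategic data by $1/2$, and never by more.*

The proof uses two users and appears in Appendix C.1.

## 4 Discussion

The convergence proof uses the classifier only through (M). It therefore also covers nonlinear architectures whose predictions are nondecreasing in one scalar score per user.

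The cascades do not depend on how ties are broken. In the original construction every move costs exactly what it gains, so indifferent users must be assumed to move. In Proposition 3 every mover has a net gain of $1/2$, and every waiting user would lose at least $1$ by crossing early.

## A Analysis

### A.1 Cascades on predictively useful graphs

Start from the forest of Proposition 3 and fix $\gamma\in\{3,-3\}$. Add one user at $\gamma$, with no incoming edges and with an edge to every root. By (R) she never moves. Now add $(-1)^t\gamma$ to each feature on level $t$. These changes cancel in the sum $S_i$ of every forest user, so the same users move in the same rounds and by the same amounts.

Label the new user $\operatorname{sign}(\gamma)$ and all forest users $-1$. The initial features alternate by level between $3/2$ and $-9/2$. Choose $\gamma$ so that at least half of the forest is at $3/2$. On the forest users, the threshold at zero then has accuracy:

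- at most 50% without the graph;
- 100% with the graph, before any response;
- 0% with the graph, at convergence.

### A.2 Cascades on undirected graphs

One-way edges are not needed for a linear lower bound. Take an undirected path on $2m$ users, all at $-3/4$. The endpoints have sum $-3/2$, so they move by $3/2$ in round 1.

An interior user has sum $-9/4$ and waits until a neighbor moves. By (R), she answers a move of $3/2$ with one of $3/4$, and a move of $3/4$ with one of $3/2$. Thus users $t$ and $2m+1-t$ move in round $t$, for $t=1,\dots,m$.

## B Optimization

The proofs above do not use the closed form of the response, on which Eilat et al. build their training method. They derive it with Lagrange multipliers. It also follows from the usual Cauchy–Schwarz argument for the distance to a halfspace.

Let $A$ be symmetric positive definite, and let the cost of a displacement $\delta$ be a strictly increasing function of $\|\delta\|_A=(\delta^\top A\delta)^{1/2}$. Put $g=\theta^\top\phi_i+b$. If $g\ge0$, $\theta=0$ or $\widetilde w_{ii}=0$, then user $i$ cannot improve her prediction and stays put.

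Otherwise, set $r=-g/\widetilde w_{ii}>0$ and $v=A^{-1}\theta$. A displacement $\delta$ makes her positive exactly when $\theta^\top\delta\ge r$. In that case

$$
r\le\theta^\top\delta=v^\top A\delta\le\|v\|_A\|\delta\|_A,
$$

with equality throughout exactly for $\delta=rv/\|v\|_A^2$. Her unique cheapest positive point is therefore

$$
x_i-\frac{\theta^\top\phi_i+b}{\widetilde w_{ii}\,\theta^\top A^{-1}\theta}\,A^{-1}\theta .
$$

Either this point or $x_i$ attains the maximum in (2). The standard cost is the case $A=I$.

## C Additional analytic results

### C.1 Performance gap

*Proof of Proposition 4.* One of the two constant classifiers, $\theta=0$ and $b=\pm1$, has accuracy at least $1/2$ whatever the users do. So the gap is at most $1/2$.

For equality, take two users with $x_1=1$, $y_1=+1$ and $x_2=0$, $y_2=-1$, and let

$$
\phi_1=\tfrac23x_1+\tfrac13x_2,\qquad \phi_2=\tfrac13x_1+\tfrac23x_2 .
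$$

Without responses, the threshold at $1/2$ classifies both correctly.

Now fix any $\theta$ and $b$, and suppose that the two predictions differ at convergence. By Proposition 1, the negative user has never moved and the other has moved at most once. A move gains $2$, so its length is at most $2$. At convergence we therefore have

$$
|\phi_1-\phi_2|=\tfrac13|x_1-x_2|\le1 .
$$

The negative user has self-weight $2/3$. She can thus bring her embedding to the other's current value, and become positive, at cost at most $3/2<2$. This contradicts convergence. Hence every classifier ends with two equal predictions, and has accuracy $1/2$. ∎

### C.2 Cliques

In a clique with uniform weights, all users have the same embedding and the same self-weight. Under the standard cost, they face the same maximization problem over displacements. With a common convention on whether indifferent users move, either all of them move in round 1 or none ever does.

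### C.3 Graph diameter

Take the directed path of Proposition 3 on $n\ge2$ users. Add a hub at $0$, with edges to and from every user. The resulting graph has diameter two.

While the hub is at $0$, it changes nobody else's sum, so the cascade proceeds as before. At the start of each round $t<n$, at least two path users are still at $-3/2$ and the others are at $0$. The hub's sum is then at most $-3$, and it stays put. Hence user $t$ moves in round $t$ for every $t\le n$, and no function of the diameter bounds the number of rounds.
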